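\documentclass[11pt,reqno]{amsart}
\usepackage{a4wide}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\p}{\mathbb{P}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\me}{\mathrm{e}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}

\allowdisplaybreaks

\begin{document}

\title[Exact conditions for barrier optimality in Omega models]{Necessary and sufficient conditions for the optimality of a barrier strategy in spectrally negative L\'evy Omega models}
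\author{Claude}
\date{Autonomous unpublished manuscript}


\keywords{Optimal dividends, barrier strategies, spectrally negative L\'evy processes, Omega models, Parisian ruin, scale functions, log-concavity.}

\begin{abstract}
We study de Finetti's problem in an Omega model: below zero, no dividends are paid and bankruptcy occurs at a level-dependent intensity. Given a discount rate $q>0$ and a spectrally negative L\'evy process whose scale function $W_q$ is continuously differentiable, we ask when a barrier strategy is optimal for every intensity in a given class. First, this holds for all locally bounded intensities if and only if $W_q'$ is non-decreasing, convex, or a convex function of $\me^{\beta x}$ for some $\beta\neq0$. Second, it holds for all non-increasing log-concave intensities if and only if $W_q'$ is quasi-convex. Third, in a Cram\'er--Lundberg model with premium rate $c$, claim rate $\lambda$ and log-concave claim density $f$, it holds for all non-increasing intensities if and only if $c\lambda f(0+)\geq(\lambda+q)^2$ or $W_q$ is convex. Examples show that the three classes lead to different conditions, and that replacing classical ruin by Parisian ruin can destroy the optimality of barrier strategies.
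\end{abstract}

\maketitle

\section{Introduction}

A central question about de Finetti's dividend problem is whether it is optimal to pay out everything in excess of a fixed barrier. Azcue \& Muler \cite{AM} showed that the answer can be negative. For a spectrally negative L\'evy process (SNLP), Avram, Palmowski \& Pistorius \cite{APP07} expressed the performance of a barrier strategy through the scale function $W_q$. Loeffen \cite{L08} then proved that, under a smoothness assumption, a barrier strategy is optimal if $W_q'$ is non-decreasing to the right of its last global minimum. This is the case if the L\'evy measure has a completely monotone density \cite{L08}, a log-convex density \cite{KRS} or, more generally, a log-convex tail \cite{LR}. All these conditions are only sufficient. For a single model, an exact condition is provided by the variational inequality of the problem; see \cite{APP15}.

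In an Omega model \cite{AGS}, a firm with a negative surplus $x$ stays in business and goes bankrupt at rate $\omega(x)$. A constant rate corresponds to Parisian ruin with exponential delays. Renaud \cite{R19}, for a constant rate, and Mata \& Renaud \cite{MR}, for a class of non-increasing rates, proved that a log-convex tail still guarantees the optimality of a barrier strategy. Later work on dividends in Omega models assumes a log-convex tail \cite{M25}, a completely monotone density \cite{XLXP} or a Brownian surplus \cite{BER}. In \cite{R19,MR}, the assumption on the tail enters through the convexity properties of $W_q'$, which are much stronger than Loeffen's condition.

Mata \& Renaud point out that their more general notion of bankruptcy calls for no additional hypothesis. This raises two questions. Is the optimality of a barrier strategy always inherited from the classical problem? If not, is the convexity of $W_q'$ only a convenient tool, or is it needed? We show that the answer to the first question is no. As for the second, convexity up to an exponential change of variable is exactly what is needed to cover all intensities, apart from a degenerate case in which the barrier is always at zero.

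\subsection{Stochastic model}

Let $X$ be a SNLP with respect to a filtration $\{\mathcal F_t,t\geq0\}$ satisfying the usual conditions, and suppose that its paths are not monotone. We write $\p_x$ and $\e_x$ when $X_0=x$. The Laplace exponent of $X$ is
\[
\psi(\theta)=\gamma\theta+\frac{\sigma^2}{2}\theta^2+\int_{(0,\infty)}\left(\me^{-\theta z}-1+\theta z\ind_{(0,1]}(z)\right)\nu(\diff z),\quad\theta\geq0 .
\]
Fix a discount rate $q>0$ and let $\Phi$ be the positive root of $\psi(\theta)=q$. The scale function $W=W_q$ vanishes on $(-\infty,0)$, is continuous on $[0,\infty)$, and has Laplace transform $1/(\psi(\theta)-q)$ for $\theta>\Phi$.

By a \emph{Cram\'er--Lundberg model with parameters $(c,\lambda,f)$} we mean a drift $c>0$ minus a compound Poisson process with rate $\lambda>0$ and jump density $f$ on $(0,\infty)$.

\subsection{Optimisation problem}

A strategy $\pi$ is an adapted, non-decreasing and right-continuous process $L^\pi$ with $L^\pi_{0-}=0$, and $U^\pi=X-L^\pi$ is the controlled surplus. The strategy is admissible if $\int_{[0,\infty)}\ind_{\{U^\pi_t<0\}}\diff L^\pi_t=0$. Let $\omega\geq0$ be a locally bounded Borel function vanishing on $[0,\infty)$. Bankruptcy occurs at the first time $\sigma^\pi_\omega$ at which $\int_0^t\omega(U^\pi_s)\diff s$ exceeds a unit exponential variable independent of the filtration. We set
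\[
v_\pi(x)=\e_x\left[\int_{[0,\sigma^\pi_\omega)}\me^{-qt}\diff L^\pi_t\right],\qquad v_*(x)=\sup_{\pi}v_\pi(x),\qquad x\in\reals,
\]
where the supremum is over admissible strategies. The barrier strategy at level $b\geq0$ is given by $L^b_t=(\sup_{s\leq t}X_s-b)_+$, and its performance function is denoted by $v_b$. We say that \emph{a barrier strategy is optimal for $\omega$} if $v_b=v_*$ on $\reals$ for some $b\geq0$, which may depend on $\omega$.

\subsection{Contributions and organisation of the paper}

Assume that $W$ is continuously differentiable on $(0,\infty)$. For fixed $X$ and $q$, we prove the following.
\begin{enumerate}
\item A barrier strategy is optimal for every $\omega$ if and only if $W'$ is non-decreasing or is a convex function of $\int_0^x\me^{\beta y}\diff y$ for some $\beta\in\reals$ (Theorem~\ref{thm:all}). This contains the optimality statements of \cite{R19,MR}.
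\item A barrier strategy is optimal for every non-increasing log-concave $\omega$ if and only if $W'$ is quasi-convex (Theorem~\ref{thm:logconcave}).
\item In a Cram\'er--Lundberg model with a log-concave density, a barrier strategy is optimal for every non-increasing $\omega$ if and only if $c\lambda f(0+)\geq(\lambda+q)^2$ or $W$ is convex on $(0,\infty)$ (Theorem~\ref{thm:CL}).
\end{enumerate}
The exponential distributions are the only claim distributions in (3) with a log-convex tail. The inequality in (3) also implies that a barrier strategy is optimal under classical ruin, which to our knowledge is new as well. This may be compared with a result of Miao \cite{Miao}, who shows in renewal models with classical ruin that every non-exponential claim distribution with a continuous non-decreasing hazard rate rules out barrier strategies for \emph{some} premium and discount rates. Our criteria apply to given values of these parameters.

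For a general SNLP and the class of all non-increasing $\omega$, we obtain an exact criterion in terms of Omega scale functions (Theorem~\ref{thm:monotone}), but not one in terms of $W$ alone. We do show that this property lies strictly between those in (1) and (2).

The main new tool is a continuity argument. We deform a given model, within the class of Omega models, until bankruptcy disappears. If a barrier strategy remains optimal along the way, then its level must pass through every point between its initial position and zero. Each visit yields an inequality for the scale function.

Section~\ref{sec:scale} deals with Omega scale functions and the shape of their derivatives. The main results are stated in Section~\ref{sec:optim} and proved in Section~\ref{sec:proofs}. Section~\ref{sec:examples} contains the examples separating the criteria, and a necessary condition on the L\'evy measure.

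\section{Scale functions}\label{sec:scale}

The following assumption is in force throughout.

\begin{assumption}\label{ass}
If $X$ has paths of bounded variation, then $\nu$ has no atoms.
\end{assumption}

We use the following standard facts; see \cite{KKR} and \cite[Chapter~8]{K14}. Assumption~\ref{ass} is equivalent to $W\in C^1(0,\infty)$. On $(0,\infty)$, as $x\uparrow\infty$, we have the monotone limits
\begin{equation}\label{eq:Wfacts}
\me^{-\Phi x}W(x)\uparrow1/\psi'(\Phi)\qquad\text{and}\qquad W'(x)/W(x)\downarrow\Phi .
\end{equation}
In particular, $\me^{-\Phi x}W'(x)$ has a finite positive limit. If $\tau_b=\inf\{t\geq0\colon X_t>b\}$ and $x\leq b$, then $\e_x[\me^{-q\tau_b}]=\me^{-\Phi(b-x)}$. Under $\p_x$, the $q$-potential measures of $X$ killed at $\tau_b$ and of $X$ itself have the respective densities
\begin{equation}\label{eq:potentials}
y\mapsto\me^{-\Phi(b-x)}W(b-y)-W(x-y)\qquad\text{and}\qquad y\mapsto\frac{\me^{-\Phi(y-x)}}{\psi'(\Phi)}-W(x-y).
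\end{equation}
In a Cram\'er--Lundberg model, $W(0)=1/c$ and
\begin{equation}\label{eq:W-CL}
cW'(x)=(\lambda+q)W(x)-\lambda\int_0^xW(x-z)f(z)\diff z,\quad x\geq0 .
\end{equation}
Derivatives at zero of scale functions are always right derivatives.

\subsection{Intensities}

\begin{definition}
An intensity is a locally bounded Borel function $\omega\colon\reals\to[0,\infty)$ vanishing on $[0,\infty)$. A bankruptcy rate function is a non-increasing intensity.
\end{definition}

Unlike \cite{MR}, we do not require $\omega$ to be piecewise smooth or constant near $-\infty$. A non-negative function is called log-concave if its logarithm, with values in $[-\infty,\infty)$, is concave. For $p,\alpha>0$ and $a\geq0$, the bankruptcy rate functions $p\ind_{(-\infty,-a)}(x)$, $p(-x)_+^\alpha$ and $p\me^{-\alpha x}\ind_{(-\infty,0)}(x)$ are log-concave. So are the affine ones in \cite[Section~5.2]{MR}.

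\subsection{Omega scale functions}

Let $\cK$ be the set of non-zero functions of the form
\begin{equation}\label{eq:cone}
h(x)=k\me^{\Phi x}+\int_{(-\infty,0]}W(x-y)\mu(\diff y),\quad x\in\reals,
\end{equation}
where $k\geq0$ and $\mu$ is a measure on $(-\infty,0]$ with $\int\me^{-\Phi y}\mu(\diff y)<\infty$. By~\eqref{eq:Wfacts}, the function $\me^{-\Phi x}h(x)$ is bounded and non-decreasing. On $(0,\infty)$, $h$ is positive and continuously differentiable, with
\begin{equation}\label{eq:hprime}
h'(x)=k\Phi\me^{\Phi x}+\int_{(-\infty,0]}W'(x-y)\mu(\diff y)\geq\Phi h(x),
\end{equation}
and $h'(x)=O(\me^{\Phi x})$ as $x\to\infty$. If $\mu$ has a locally bounded density, then $h$ is continuous on $\reals$ and continuously differentiable on $[0,\infty)$. Indeed, the part of $\mu$ on a compact interval contributes the convolution of a bounded, compactly supported function with the locally integrable function $W$ or $W'$, and dominated convergence applies to the remaining part.

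The next lemma is essentially due to Li \& Palmowski \cite{LP} and Vidmar \cite{V19}. We include a short proof of the form we need. Set $P_tv(x)=\e_x[v(X_t)]$.

\begin{lemma}\label{lem:H}
Let $\omega$ be an intensity. There is a strictly positive $H=H^\omega\in\cK$ satisfying~\eqref{eq:cone} with $\mu(\diff y)=\omega(y)H(y)\diff y$. Any such function satisfies
\begin{equation}\label{eq:semigroup}
\me^{-qt}P_tH=H+\int_0^t\me^{-qs}P_s(\omega H)\diff s,\quad t\geq0,
\end{equation}
and
\begin{equation}\label{eq:exit}
\e_x\left[\me^{-\int_0^{\tau_b}(q+\omega(X_s))\diff s}\right]=\frac{H(x)}{H(b)},\quad x\leq b .
\end{equation}
In particular, it is unique up to a constant factor. If $\omega$ is non-increasing, then $H$ is log-concave on $\reals$.
\end{lemma}

\begin{proof}
The left-hand side of~\eqref{eq:exit} is positive. By the strong Markov property and the absence of upward jumps, it has the form $H(x)/H(b)$ for a positive non-decreasing function $H$. Put $m=\omega H$ and $A_t=\int_0^t\omega(X_s)\diff s$. On $\{\tau_b<\infty\}$,
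\[
1-\me^{-A_{\tau_b}}=\int_0^{\tau_b}\omega(X_t)\me^{-(A_{\tau_b}-A_t)}\diff t .
\]
Multiply by $\me^{-q\tau_b}$ and take expectations. The Markov property and~\eqref{eq:potentials} give
\[
\me^{-\Phi b}H(b)-\me^{-\Phi x}H(x)=\int\left(\me^{-\Phi b}W(b-y)-\me^{-\Phi x}W(x-y)\right)m(y)\diff y .
\]
As $x\downarrow-\infty$, the non-negative integrand increases to $\me^{-\Phi b}W(b-y)m(y)$, and $\me^{-\Phi x}H(x)$ decreases to some $k\geq0$. This proves~\eqref{eq:cone}. Since $W(1-y)\geq W(1)\me^{-\Phi y}$ for $y\leq0$, we also get $\int\me^{-\Phi y}m(y)\diff y<\infty$.

Now let $H$ be any function as in the statement, and let $m=\omega H$. By~\eqref{eq:potentials}, there is a constant $C$ such that $H(x)=C\me^{\Phi x}-\int_0^\infty\me^{-qs}P_sm(x)\diff s$, and~\eqref{eq:semigroup} follows. Hence $\me^{-qt}H(X_t)-\int_0^t\me^{-qs}m(X_s)\diff s$ is a martingale. Integrating by parts, we see that $\me^{-qt-A_t}H(X_t)$ is a local martingale. It is bounded by $\me^{-qt}H(b)$ up to time $\tau_b$, so optional stopping yields~\eqref{eq:exit}.

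Finally, if $\omega$ is non-increasing and $d>0$, then
\[
\frac{H(x)}{H(x+d)}=\e_0\left[\me^{-\int_0^{\tau_d}(q+\omega(x+X_s))\diff s}\right]
\]
is non-decreasing in $x$. As $H$ is continuous, $\log H$ is concave.
\end{proof}

Our $H^\omega$ is denoted by $\mathcal H^{\omega_q}$ in \cite{MR}. The next lemma says that every exponential average of an element of $\cK$ is an Omega scale function. It provides the deformation used in the continuity argument.

\begin{lemma}\label{lem:average}
Let $h\in\cK$ be given by~\eqref{eq:cone}, and let $a\geq0$ and $\theta>\Phi$. Then
\[
h_{a,\theta}(x)=\int_0^\infty\theta\me^{-\theta y}h(x+a+y)\diff y
\]
is the Omega scale function of the intensity
\begin{equation}\label{eq:omega-average}
\omega^h_{a,\theta}(x)=\frac{\int_{(x+a,\infty)}\me^{-\theta z}\mu(\diff z)}{\int_{x+a}^\infty\me^{-\theta z}h(z)\diff z}.
\end{equation}
We have $\omega^W_{a,\theta}=(\psi(\theta)-q)\ind_{(-\infty,-a)}$. If $h=H^\omega$ with $\omega$ non-increasing, then $\omega^h_{a,\theta}$ is non-increasing.
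\end{lemma}

\begin{proof}
The function $h_{a,\theta}$ is strictly positive. By Tonelli's theorem, it belongs to $\cK$ and its measure has the density $x\mapsto\theta\me^{\theta(x+a)}\int_{(x+a,\infty)}\me^{-\theta z}\mu(\diff z)$. This density equals $\omega^h_{a,\theta}h_{a,\theta}$, and $\omega^h_{a,\theta}$ is an intensity, so Lemma~\ref{lem:H} applies. For $h=W$, take $k=0$ and $\mu=\delta_0$. For $h=H^\omega$, the ratio~\eqref{eq:omega-average} is the average of $\omega$ over $(x+a,\infty)$ with respect to the fixed measure $\me^{-\theta z}h(z)\diff z$. It is therefore non-increasing when $\omega$ is.
\end{proof}

We avoid questions of higher differentiability by mollifying. Let $\rho$ be the probability density proportional to $\exp(-1/y-1/(1-y))\ind_{(0,1)}(y)$, which is smooth and log-concave. For $\eps\in(0,1]$, set
\[
v_\eps(x)=\int_0^1v(x+\eps y)\rho(y)\diff y .
\]
The generator of $X$ is denoted by
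\[
\Gamma v(x)=\gamma v'(x)+\frac{\sigma^2}{2}v''(x)+\int_{(0,\infty)}\left(v(x-z)-v(x)+v'(x)z\ind_{(0,1]}(z)\right)\nu(\diff z).
\]

\begin{lemma}\label{lem:mollify}
Let $H=H^\omega$, and let $v$ be continuous with $0\leq v\leq CH$ for some constant $C$. If
\begin{equation}\label{eq:super}
\me^{-qt}P_tv\leq v+\int_0^t\me^{-qs}P_s(\omega v)\diff s,\quad t\geq0,
\end{equation}
then $(\Gamma-q)v_\eps\leq(\omega v)_\eps$ on $\reals$. Moreover, $(\Gamma-q)H_\eps=(\omega H)_\eps$.
\end{lemma}

\begin{proof}
The function $v_\eps$ is smooth. It is bounded by a multiple of $\me^{\Phi x}$, and so are each of its derivatives and $\Gamma v_\eps$. Since $\sup_{s\leq t}\me^{\Phi X_s}$ is integrable, It\^o's formula shows that $(\me^{-qt}P_tv_\eps-v_\eps)/t\to(\Gamma-q)v_\eps$ pointwise as $t\downarrow0$. Since $\omega v$ is integrable, $(\omega v)_\eps$ is bounded and continuous. Mollification commutes with $P_t$, so we can mollify~\eqref{eq:super}, divide by $t$ and let $t\downarrow0$. For $H$, use~\eqref{eq:semigroup} in place of~\eqref{eq:super}.
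\end{proof}

\subsection{Shape of the derivative}

\begin{definition}
A function $u$ on $(0,\infty)$ is quasi-convex if $u(y)\leq\max\{u(x),u(z)\}$ whenever $x<y<z$. For $\beta\in\reals$, it is $\beta$-convex if it is a convex function of $e_\beta(x)=\int_0^x\me^{\beta y}\diff y$.
\end{definition}

Thus $0$-convexity is convexity, and a $C^2$ function is $\beta$-convex if and only if $u''\geq\beta u'$. Monotone functions and $\beta$-convex functions are quasi-convex. Quasi-convexity and, for fixed $\beta$, $\beta$-convexity are preserved by pointwise limits. A continuous function tending to infinity is quasi-convex if and only if it is non-increasing on $(0,a^*)$ and non-decreasing on $(a^*,\infty)$ for some $a^*\in[0,\infty)$. All statements about the shape of $W$, $W'$ or $h'$ refer to $(0,\infty)$.

\begin{proposition}\label{prop:shape}
The derivative of $H=H^\omega$ is quasi-convex in each of the following cases:
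\begin{enumerate}
\item[(a)] $W'$ is non-decreasing or $\beta$-convex for some $\beta$, and $\omega$ is any intensity;
\item[(b)] $W'$ is quasi-convex and $\omega$ is a log-concave bankruptcy rate function;
\item[(c)] $X$ is a Cram\'er--Lundberg model with $f$ log-concave and $c\lambda f(0+)\geq(\lambda+q)^2$, and $\omega$ is any bankruptcy rate function.
\end{enumerate}
Moreover, if $W'$ is $\beta$-convex, then $\beta\leq\Phi$.
\end{proposition}

Part (a) is the mixture argument of \cite{R19,MR}. Part (b) uses the variation-diminishing property of log-concave kernels \cite{Ibragimov,Karlin}.

\begin{proof}
(a) The $\beta$-convex functions are stable under integration against positive measures. They are also stable under $u\mapsto u(\cdot+s)$ for $s\geq0$, because $e_\beta(x+s)=e_\beta(s)+\me^{\beta s}e_\beta(x)$. If $W'$ is $\beta$-convex, then so is $\me^{\Phi x}=\lim_{s\to\infty}W'(x+s)/W'(s)$, which means that $\beta\leq\Phi$. By~\eqref{eq:hprime}, $H'$ is $\beta$-convex. Similarly, $H'$ is non-decreasing if $W'$ is.

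\smallskip
(b) If $\omega\equiv0$, then $H(x)=k\me^{\Phi x}$ and there is nothing to prove. Otherwise $\omega$ is bounded away from zero near $-\infty$. Since $H(y)\geq k\me^{\Phi y}$ and $\int\me^{-\Phi y}\omega(y)H(y)\diff y<\infty$, we have $k=0$. By Lemma~\ref{lem:H}, $m=\omega H$ is log-concave, so that
\begin{equation}\label{eq:TP2}
m(x_1-z_1)m(x_2-z_2)\geq m(x_1-z_2)m(x_2-z_1),\qquad x_1<x_2,\quad z_1<z_2 .
\end{equation}
Fix $d>0$ and put $D(z)=W'(z+d)-W'(z)$ for $z>0$. Let $a^*$ be a turning point of $W'$. Then $D$ is non-positive for $z\leq a^*-d$, non-decreasing for $a^*-d\leq z\leq a^*$, and non-negative for $z\geq a^*$. Hence $\{D<0\}$ lies to the left of $\{D>0\}$. By~\eqref{eq:hprime}, for $x>0$,
\[
H'(x+d)-H'(x)=I_+(x)-I_-(x),\qquad\text{where }I_\pm(x)=\int_0^\infty D_\pm(z)m(x-z)\diff z
\]
and $D_\pm$ are the positive and negative parts of $D$. By~\eqref{eq:TP2}, we have $I_-(x_1)I_+(x_2)\geq I_+(x_1)I_-(x_2)$ for $x_1<x_2$. It is therefore impossible that $I_+(x_1)>I_-(x_1)$ and $I_+(x_2)<I_-(x_2)$. In other words, a positive increment of $H'$ over a step $d$ is never followed by a negative one.

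If $H'$ were not quasi-convex, then by continuity there would be rationals $0<x<y<z$ with $H'(y)>\max\{H'(x),H'(z)\}$. An equally spaced grid containing these points would give a contradiction.

\smallskip
(c) Put $n=\lambda f$ and $\kappa=(\lambda+q)/c$, so that $\Delta:=n(0+)-c\kappa^2\geq0$. Being log-concave and integrable, $n$ has bounded variation, and we take it right-continuous. The function $\me^{\kappa z}n(z)$ is log-concave. Hence it is non-decreasing on $(0,z_0)$ and non-increasing on $(z_0,\infty)$ for some $z_0\in[0,\infty]$. We have $z_0<\infty$, since otherwise $\lambda\geq n(0+)/\kappa\geq\lambda+q$. Thus the finite signed measure
\[
\xi(\diff z)=\diff n(z)+\kappa n(z)\diff z\quad\text{on }(0,\infty)
\]
is non-negative on $(0,z_0)$ and non-positive on $(z_0,\infty)$.

Let $G=H_\eps$. As a convolution of log-concave functions, $G$ is log-concave \cite{Prekopa}, so $\varphi=G'/G$ is non-increasing on $\reals$. Since $(\omega H)_\eps$ vanishes on $[0,\infty)$, Lemma~\ref{lem:mollify} gives
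\[
N(x):=\int_0^\infty G(x-z)n(z)\diff z=c\kappa G(x)-cG'(x),\quad x>0 .
\]
Integration by parts gives $N'(x)=n(0+)G(x)+\int_{(0,\infty)}G(x-z)\diff n(z)$. Consequently, for $x>0$,
\begin{equation}\label{eq:S}
S(x):=\int G(x-z)\xi(\diff z)=N'(x)+\kappa N(x)-n(0+)G(x)=-cG''(x)-\Delta G(x).
\end{equation}
The measure $(\varphi(x-z)-\varphi(x-z_0))\xi(\diff z)$ is non-positive, and so
\[
S'(x)=\int\varphi(x-z)G(x-z)\xi(\diff z)\leq\varphi(x-z_0)S(x).
\]
Suppose that $G''(x)>0$ at some $x>0$. Then $S(x)<0$ by~\eqref{eq:S}. Since $\varphi(x-z_0)\geq\varphi(x)$, we get $S'(x)\leq\varphi(x)S(x)$, that is, $(S/G)'(x)\leq0$. By~\eqref{eq:S} again, $(G''/G)'(x)\geq0$.

So $G''/G$ is non-decreasing wherever it is positive. Once positive, it stays positive, and thus $G'=H_\eps'$ is quasi-convex. Let $\eps\downarrow0$ to conclude.
\end{proof}

\section{Optimisation problem}\label{sec:optim}

\subsection{Performance function and barrier strategies}

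Conditioning on the filtration, as in \cite[Lemma~3.1]{MR}, gives
\begin{equation}\label{eq:performance}
v_\pi(x)=\e_x\left[\int_{[0,\infty)}Y_t\,\diff L^\pi_t\right],\qquad\text{where }Y_t=\me^{-\int_0^t(q+\omega(U^\pi_s))\diff s}.
\end{equation}
The following formula appears in \cite{MR} for the intensities considered there. We prove it for all intensities in Section~\ref{sec:verification}.

\begin{proposition}\label{prop:barrier}
Let $\omega$ be an intensity, $H=H^\omega$ and $b\geq0$. Then
\[
v_b(x)=\begin{cases}H(x)/H'(b)&\text{if }x\leq b,\\ x-b+H(b)/H'(b)&\text{if }x\geq b.\end{cases}
\]
\end{proposition}

By~\eqref{eq:hprime}, $H'$ tends to infinity, so it attains its minimum on $[0,\infty)$. In all the positive statements below, any minimiser is an optimal barrier level.

\subsection{Optimality criteria}

Recall that $X$ and $q$ are fixed and that Assumption~\ref{ass} holds.

\begin{theorem}\label{thm:all}
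The following are equivalent:
\begin{enumerate}
\item[(i)] $W'$ is non-decreasing, or it is $\beta$-convex for some $\beta\in\reals$;
\item[(ii)] a barrier strategy is optimal for every intensity;
\item[(iii)] a barrier strategy is optimal for every continuous intensity that is constant near $-\infty$.
\end{enumerate}
\end{theorem}

If the tail of $\nu$ is log-convex, then $W'$ is log-convex by \cite[Theorem~1.2]{LR}, and (i) holds with $\beta=0$. If $W'$ is non-decreasing, then so is every $H^{\omega\prime}$, and the barrier at zero is always optimal.

\begin{theorem}\label{thm:logconcave}
The following are equivalent:
\begin{enumerate}
\item[(i)] $W'$ is quasi-convex;
\item[(ii)] a barrier strategy is optimal for every log-concave bankruptcy rate function;
\item[(iii)] a barrier strategy is optimal for $\omega=p\ind_{(-\infty,-a)}$, for all $p>0$ and $a>0$.
\end{enumerate}
\end{theorem}

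\begin{theorem}\label{thm:monotone}
A barrier strategy is optimal for every bankruptcy rate function if and only if $H^{\omega\prime}$ is quasi-convex for every bankruptcy rate function $\omega$.
\end{theorem}

For log-concave claim densities, the last criterion can be made explicit.

\begin{theorem}\label{thm:CL}
Consider a Cram\'er--Lundberg model in which $f(0+)$ exists and is finite.
\begin{enumerate}
\item[(a)] If $f$ is log-concave and $c\lambda f(0+)\geq(\lambda+q)^2$, then a barrier strategy is optimal for every bankruptcy rate function, and also under classical ruin.
\item[(b)] If $c\lambda f(0+)<(\lambda+q)^2$ and $W$ is not convex, then there are $p>0$ and $a\geq0$ such that no barrier strategy is optimal for $\omega=p\ind_{(-\infty,-a)}$. If in addition $\inf_{x>0}W'(x)<W'(0)$, then one can take $a=0$.
\end{enumerate}
In particular, if $f$ is log-concave, then a barrier strategy is optimal for every bankruptcy rate function if and only if $c\lambda f(0+)\geq(\lambda+q)^2$ or $W$ is convex.
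\end{theorem}

For instance, part (a) applies to half-normal claims, and to uniform claims on an interval $(0,\ell)$, as soon as $c\geq(\lambda+q)^2/(\lambda f(0+))$.

\section{Proofs of Theorems~\ref{thm:all}--\ref{thm:CL}}\label{sec:proofs}

\subsection{Verification procedure}\label{sec:verification}

Fix an intensity $\omega$, an initial surplus $x$ and an admissible strategy. We drop $\pi$ from the notation and write $L^c$ for the continuous part of $L$. For $j>|x|$, let $T_j=j\wedge\inf\{t\geq0\colon|U_t|>j\}$. Then $T_j\uparrow\infty$, and $U\leq j$ on $[0,T_j]$ because $U$ has no upward jumps.

Let $v$ be a non-decreasing function as in Lemma~\ref{lem:mollify}. Apply It\^o's formula to $Y_tv_\eps(U_t)$. The local martingale part, stopped at $T_j$, is a martingale because $v_\eps$ and $v_\eps'$ are bounded on $(-\infty,j]$. Therefore
\begin{multline}\label{eq:ito}
v_\eps(x)=\e_x\left[Y_{T_j}v_\eps(U_{T_j})\right]-\e_x\left[\int_0^{T_j}Y_t\,(\Gamma-q-\omega)v_\eps(U_t)\diff t\right]\\
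+\e_x\Bigg[\int_0^{T_j}Y_tv_\eps'(U_t)\diff L^c_t+\sum_{0\leq t\leq T_j}Y_t\big(v_\eps(U_t+\Delta L_t)-v_\eps(U_t)\big)\Bigg].
\end{multline}
By Lemma~\ref{lem:mollify}, we have $(\Gamma-q-\omega)v_\eps\leq R^\eps:=(\omega v)_\eps-\omega v_\eps$, with equality if $v=H$. We claim that
\begin{equation}\label{eq:error}
\lim_{\eps\downarrow0}\e_x\left[\int_0^{T_j}|R^\eps(U_t)|\diff t\right]=0 .
\end{equation}
The functions $R^\eps$ vanish on $[0,\infty)$ and are uniformly bounded on $[-j,0)$. By Lebesgue's differentiation theorem, they tend to zero outside a null set $E\subset(-\infty,0)$. If $t>0$ is a continuity point of $U$ with $U_t<0$, then $U<0$ on $[r,t]$ for some rational $r<t$, and admissibility gives $U_t=U_r+X_t-X_r$. Hence
\[
\int_0^\infty\ind_E(U_t)\diff t\leq\sum_{r\in\mathbb Q_+}\int_r^\infty\ind_E(U_r+X_t-X_r)\diff t=0\quad\text{almost surely},
\]
since the potential measure of $X$ is absolutely continuous. Now~\eqref{eq:error} follows by bounded convergence.

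\begin{proof}[Proof of Proposition~\ref{prop:barrier}]
It suffices to consider $x\leq b$. Then $L^b$ is continuous and increases only when $U=b$. Take $v=H$ in~\eqref{eq:ito} and let $\eps\downarrow0$. Since $H_\eps'(b)\to H'(b)$, we obtain
\[
H(x)=\e_x\left[Y_{T_j}H(U_{T_j})\right]+H'(b)\,\e_x\left[\int_0^{T_j}Y_t\,\diff L^b_t\right].
\]
The first term is at most $H(b)\e_x[\me^{-qT_j}]$, which vanishes as $j\to\infty$.
\end{proof}

The next proposition is the Omega analogue of \cite[Theorem~2]{L08}. The idea of comparing $v_b$ with barriers at higher levels comes from that paper. Writing $v_b$ as a lower envelope removes the need for second derivatives.

\begin{proposition}\label{prop:verification}
Let $H=H^\omega$. If $H'$ is quasi-convex and $b$ minimises $H'$ on $[0,\infty)$, then $v_b=v_*$.
\end{proposition}

\begin{proof}
Put $v=v_b$. Note that $v'\geq1$ on $[0,\infty)$ and that $H'$ is non-decreasing on $[b,\infty)$. Let $d\geq b$. On $(-\infty,b]$, the function $v-H/H'(d)$ is a non-negative multiple of $H$. On $(b,\infty)$, its derivative $1-H'/H'(d)$ is non-negative before $d$ and non-positive after $d$. So it attains its maximum $C_d\geq0$ at $d$, and $C_b=0$. Thus
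\[
v\leq H/H'(d)+C_d\quad\text{on }\reals,
\]
with equality at $x$ when $d=x\vee b$. With this choice of $d$, \eqref{eq:semigroup} gives
\[
\me^{-qt}P_tv(x)\leq\frac{\me^{-qt}P_tH(x)}{H'(d)}+C_d=v(x)+\frac1{H'(d)}\int_0^t\me^{-qs}P_s(\omega H)(x)\diff s .
\]
Since $\omega H/H'(d)\leq\omega H/H'(b)=\omega v$, the function $v$ satisfies~\eqref{eq:super}. It also satisfies $v\leq H/H'(b)$.

Now use~\eqref{eq:ito} for an arbitrary admissible strategy. Dividends are paid only when $U_t\geq0$, and $v_\eps'\geq1$ on $[0,\infty)$. Hence
\[
v_\eps(x)\geq\e_x\left[\int_{[0,T_j]}Y_t\,\diff L_t\right]-\e_x\left[\int_0^{T_j}|R^\eps(U_t)|\diff t\right].
\]
Let $\eps\downarrow0$ and then $j\to\infty$. By~\eqref{eq:error} and~\eqref{eq:performance}, we get $v(x)\geq v_\pi(x)$.
\end{proof}

\subsection{A continuity argument}

Let $\cG$ be the set of $g\in C^1[0,\infty)$ such that $g(0)>0$ and $g'\geq\Phi g$. For $g\in\cG$, define
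\[
B(g)=\left\{b\geq0\colon g'(b)\leq g'(d)\ \text{ and }\ \frac{g(b)}{g'(b)}-b\geq\frac{g(d)}{g'(d)}-d\ \text{ for all }d\geq0\right\}.
\]
This set is unchanged when $g$ is multiplied by a positive constant. If the barrier strategy at level $b$ is optimal for $\omega$, then $b\in B(H^\omega)$. Indeed, by Proposition~\ref{prop:barrier}, the two inequalities say that $v_b(x)\geq v_d(x)$ for $x=0$ and for large $x$.

\begin{lemma}\label{lem:connected}
Let $I$ be a compact interval and let $g_t\in\cG$, $t\in I$, be such that $g_t(x)$ and $g_t'(x)$ are jointly continuous in $(t,x)$. Suppose that $B(g_t)\neq\emptyset$ for a dense set of $t$. Then $B(g_t)\neq\emptyset$ for all $t\in I$, and the set $\mathcal B=\{(t,b)\colon t\in I,\ b\in B(g_t)\}$ is connected.
\end{lemma}

\begin{proof}
The set $\mathcal B$ is closed by continuity. It is compact because $\Phi g_t(0)\me^{\Phi b}\leq g_t'(b)\leq g_t'(0)$ for $b\in B(g_t)$. Its projection on $I$ is thus compact and dense, and so equals $I$.

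Next, each $B(g)$ is an interval. Indeed, let $b_1<b_2$ belong to $B(g)$ and let $\ell=\min g'$. The second condition gives $g(b_2)-g(b_1)=\ell(b_2-b_1)$. Hence $g'=\ell$ on $[b_1,b_2]$, and this interval is contained in $B(g)$.

Suppose that $\mathcal B$ were the union of two disjoint non-empty compact sets. Each fibre would lie in one of them, so their projections would split $I$ into two disjoint non-empty compact sets. This is impossible.
\end{proof}

\begin{proposition}\label{prop:sweep}
Let $h\in\cK$.
\begin{enumerate}
\item[(a)] Let $a\geq0$ be such that $g=h(a+\cdot)$, restricted to $[0,\infty)$, belongs to $\cG$; this holds for every $a>0$. If a barrier strategy is optimal for $\omega^h_{a,\theta}$ for all $\theta>\Phi$, then $B(g)\neq\emptyset$ and $g'$ is non-increasing on $[0,b]$ for every $b\in B(g)$.
\item[(b)] If a barrier strategy is optimal for $\omega^h_{a,\theta}$ for all $a>0$ and $\theta>\Phi$, then $h'$ is quasi-convex.
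\end{enumerate}
\end{proposition}

\begin{proof}
(a) On $[0,\infty)$, define
\[
g_\theta=h_{a,\theta}/h_{a,\theta}(0)\quad\text{for }\Phi<\theta<\infty,\qquad g_\Phi(x)=\me^{\Phi x},\qquad g_\infty=g/g(0).
\]
We check that this family, indexed by the compact interval $[\Phi,\infty]$, is continuous in the sense of Lemma~\ref{lem:connected}. We have
\begin{equation}\label{eq:htheta}
h_{a,\theta}'(x)=\int_0^\infty\theta\me^{-\theta y}g'(x+y)\diff y=\theta\big(h_{a,\theta}(x)-g(x)\big),\quad x\geq0 .
\end{equation}
As $g$ and $g'$ are continuous and $O(\me^{\Phi x})$, continuity for $\theta\in(\Phi,\infty]$ follows by dominated convergence. As $\theta\downarrow\Phi$, we have $h_{a,\theta}(0)\geq g(0)\theta/(\theta-\Phi)\to\infty$. Since $g_\theta'=\theta g_\theta-\theta g/h_{a,\theta}(0)$ and $g_\theta(0)=1$, it follows that $g_\theta\to g_\Phi$ and $g_\theta'\to g_\Phi'$ locally uniformly.

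By Lemma~\ref{lem:average} and the hypothesis, $B(g_\theta)\neq\emptyset$ for $\Phi<\theta<\infty$. Lemma~\ref{lem:connected} then shows that $B(g)\neq\emptyset$ and that the union of the sets $B(g_\theta)$, $\theta\in[\Phi,\infty]$, is an interval. Let $b\in B(g)$. As $B(g_\Phi)=\{0\}$, every $x\in(0,b)$ minimises $g_\theta'$ for some $\theta\in(\Phi,\infty]$. We deduce that
\begin{equation}\label{eq:left}
\text{if }0\leq y<x<b,\text{ then }g'(z)\geq g'(x)\text{ for some }z\in[y,x).
\end{equation}
This is clear if $\theta=\infty$. Otherwise, put $u=h_{a,\theta}'$. By~\eqref{eq:htheta}, $u$ is continuously differentiable and $u'=\theta(u-g')$. Since $x$ is an interior minimiser of $u$, we have $u(x)=g'(x)$, and therefore
\[
0\leq u(y)-u(x)=\int_y^x\theta\me^{-\theta(z-y)}\big(g'(z)-g'(x)\big)\diff z .
\]
This proves~\eqref{eq:left}. If we had $g'(y)<g'(x_1)$ for some $0\leq y<x_1<b$, then the first point $x\in[y,x_1]$ with $g'(x)=g'(x_1)$ would violate~\eqref{eq:left}. So $g'$ is non-increasing on $[0,b]$.

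\smallskip
(b) Fix $a>0$, put $g=h(a+\cdot)$ and choose $b\in B(g)$. By (a), $g'$ is non-increasing on $[0,b]$, and $B(g(s+\cdot))\neq\emptyset$ for all $s\geq0$. Let $M>b$ and apply Lemma~\ref{lem:connected} to the family $g(s+\cdot)$, $s\in[0,M]$. The image of $\mathcal B$ under $(s,d)\mapsto s+d$ is an interval containing $b$ and a point of $[M,\infty)$. Hence each $x\in[b,M]$ minimises $g'$ on $[s,\infty)$ for some $s\leq x$. In particular, $g'(x)\leq g'(y)$ for all $y\geq x$.

As $M$ is arbitrary, $g'$ is non-decreasing on $[b,\infty)$. So $h'$ is quasi-convex on $[a,\infty)$ for every $a>0$, and hence on $(0,\infty)$.
\end{proof}

\begin{remark}
The proof only compares barrier strategies with each other. Hence, whenever one of our criteria fails, there is an intensity in the corresponding class for which no barrier level is best, even among barrier strategies, for all values of the initial surplus.
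\end{remark}

\subsection{Completion of the proofs}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Propositions~\ref{prop:shape}(a) and~\ref{prop:verification} show that (i) implies (ii), and (ii) clearly implies (iii).

Assume (iii). Let $\mathcal U=\{W_\eps'\colon0<\eps\leq1\}$, a family of smooth functions on $(0,\infty)$. We claim that, for $u_1,u_2\in\mathcal U$, $x_1,x_2>0$ and $\alpha_1,\alpha_2\geq0$,
\begin{equation}\label{eq:second-order}
\alpha_1u_1'(x_1)+\alpha_2u_2'(x_2)=0\quad\Longrightarrow\quad\alpha_1u_1''(x_1)+\alpha_2u_2''(x_2)\geq0 .
\end{equation}
We may assume that $\alpha_1+\alpha_2>0$. Write $u_i=W_{\eps_i}'$, put $\delta=x_1\wedge x_2$, and define
\[
h(x)=\alpha_1W_{\eps_1}(x+x_1-\delta)+\alpha_2W_{\eps_2}(x+x_2-\delta).
\]
Then $h\in\cK$, with $k=0$ and with $\mu$ having a continuous, compactly supported density. In particular, $h$ vanishes near $-\infty$. By~\eqref{eq:omega-average}, each $\omega^h_{a,\theta}$ is continuous and constant near $-\infty$. So $h'$ is quasi-convex by Proposition~\ref{prop:sweep}(b), and it cannot have a strict local maximum at $\delta$. This proves~\eqref{eq:second-order}.

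The remaining step is a differential form of the signed-ratio condition of Quah \& Strulovici \cite{QS}. If $u_1'(x_1)<0<u_2'(x_2)$, then~\eqref{eq:second-order} with $\alpha_i=1/|u_i'(x_i)|$ gives
\begin{equation}\label{eq:ratio}
\frac{u_1''(x_1)}{u_1'(x_1)}\leq\frac{u_2''(x_2)}{u_2'(x_2)} .
\end{equation}
Suppose that $W'$ is not non-decreasing. Since $W_\eps'\to W'$ pointwise, there is a pair $(u_1,x_1)$ with $u_1'(x_1)<0$. There is also a pair $(u_2,x_2)$ with $u_2'(x_2)>0$, because every $u\in\mathcal U$ tends to infinity. Hence the supremum $\beta$ of the left-hand side of~\eqref{eq:ratio}, over all pairs with $u_1'(x_1)<0$, is a real number.

By the definition of $\beta$ and by~\eqref{eq:ratio}, every $u\in\mathcal U$ satisfies $u''\geq\beta u'$ wherever $u'\neq0$. Where $u'=0$, the same inequality follows from~\eqref{eq:second-order} with $\alpha_2=0$. So all the functions $W_\eps'$ are $\beta$-convex with the same $\beta$, and so is their limit $W'$.
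\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:logconcave}]
Propositions~\ref{prop:shape}(b) and~\ref{prop:verification} show that (i) implies (ii), and (ii) clearly implies (iii). Since $\omega^W_{a,\theta}=(\psi(\theta)-q)\ind_{(-\infty,-a)}$, Proposition~\ref{prop:sweep}(b) with $h=W$ shows that (iii) implies (i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:monotone}]
Sufficiency follows from Proposition~\ref{prop:verification}. For necessity, let $\omega$ be a bankruptcy rate function and $h=H^\omega$. By Lemma~\ref{lem:average}, every $\omega^h_{a,\theta}$ is a bankruptcy rate function, so Proposition~\ref{prop:sweep}(b) applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:CL}]
(a) The statement about bankruptcy rate functions follows from Propositions~\ref{prop:shape}(c) and~\ref{prop:verification}. By Theorem~\ref{thm:logconcave}, $W'$ is then quasi-convex, and so it is non-decreasing to the right of its last global minimum. For a process of bounded variation with $W\in C^1(0,\infty)$, this implies that a barrier strategy is optimal under classical ruin \cite[Theorem~2]{L08}.

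(b) By~\eqref{eq:W-CL}, we have $W\in\cG$, $W'(0)=(\lambda+q)/c^2$ and
\begin{equation}\label{eq:W2}
\lim_{x\downarrow0}\frac{W'(x)-W'(0)}{x}=\frac{(\lambda+q)^2-c\lambda f(0+)}{c^3}.
\end{equation}
Here this limit is positive, so $W'$ is not non-increasing on any interval $[0,b]$ with $b>0$. If $W'$ were quasi-convex, it would therefore be non-decreasing, which is excluded. The first claim now follows from Theorem~\ref{thm:logconcave}. If $\inf W'<W'(0)$, then $0\notin B(W)$, and the second claim follows from Proposition~\ref{prop:sweep}(a) with $h=W$ and $a=0$.

The final statement follows from (a), (b) and Theorem~\ref{thm:all}, as a log-concave density has a finite limit at zero.
\end{proof}

\section{Examples}\label{sec:examples}

All the processes in this section are Cram\'er--Lundberg models.

\subsection{Parisian ruin can destroy the optimality of barrier strategies}

Suppose that $f(0+)=0$, as for lognormal claims or for gamma and Weibull claims with shape parameter larger than one. Suppose also that $c>\lambda\int_0^\infty zf(z)\diff z$. As $q\downarrow0$, $W_q$ converges pointwise to the bounded function $W_0$, so that $\inf W_q'\to0$. On the other hand, $W_q'(0)\geq\lambda/c^2$. Hence $\inf W_q'<W_q'(0)$ for all small $q$. For each such $q$, Theorem~\ref{thm:CL}(b) provides a rate $p$ for which no barrier strategy is optimal under Parisian ruin, that is, for $\omega=p\ind_{(-\infty,0)}$.

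Take in particular $f(z)=\alpha^2z\me^{-\alpha z}$. The cubic $(c\theta-\lambda-q)(\alpha+\theta)^2+\lambda\alpha^2$ is positive at $-\alpha$ and negative at $0$, so it has three distinct real roots. Hence $W''$ is a linear combination of three real exponentials and has at most two zeros. It is positive near zero, by~\eqref{eq:W2}, and near infinity. When $\inf W'<W'(0)$, its successive signs are thus $+,-,+$, and $W'$ increases to the right of its global minimum. By \cite[Theorem~2]{L08}, a barrier strategy is optimal under classical ruin. So this property is not inherited by the Parisian problem.

\subsection{Non-increasing intensities versus all intensities}

Let $f=\ind_{(0,1)}$ and $c\lambda>(\lambda+q)^2$. By Theorem~\ref{thm:CL}(a), a barrier strategy is optimal for every bankruptcy rate function.

By~\eqref{eq:W2}, $W''(0+)<0$, so $W'$ is not non-decreasing. Put $\kappa=(\lambda+q)/c$, and note that $\Phi<\kappa$ because $\psi(\kappa)>q$. Differentiating~\eqref{eq:W-CL} twice gives $W'''=\kappa W''-(\lambda/c)W'$ on $(0,1)$. Hence
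\[
W'''(0+)<\kappa W''(0+)<\beta W''(0+)\quad\text{for all }\beta\leq\Phi .
\]
By the last statement of Proposition~\ref{prop:shape}, $W'$ is not $\beta$-convex for any $\beta$. By Theorem~\ref{thm:all}, there is a continuous intensity for which no barrier strategy is optimal.

\subsection{Log-concave intensities versus non-increasing intensities}\label{sec:third-example}

We show that log-concavity cannot be dropped from Theorem~\ref{thm:logconcave}. Let
\[
n=\lambda f=2\,\ind_{(0,1)}+\tfrac12\ind_{(2,3)},\qquad\lambda=\tfrac52,\qquad c=q^2,
\]
where $q$ will be taken large. For fixed $r\geq0$, let $w\geq0$ be the locally bounded solution of the Volterra equation
\[
w(x)=cW(x)+rc\int_0^{3/2}W(x-y)w(y)\diff y .
\]
It vanishes on $(-\infty,0)$ and is continuous on $[0,\infty)$, with $w(0)=1$. By~\eqref{eq:W-CL}, for $x>0$ with $x\neq3/2$,
\begin{equation}\label{eq:w}
cw'(x)=\left(\lambda+q+rc\ind_{(0,3/2)}(x)\right)w(x)-\int_0^xn(z)w(x-z)\diff z .
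\end{equation}
Let $J=(0,\infty)$ if $r=0$, and $J=(3/2,\infty)$ otherwise. As $q\to\infty$, \eqref{eq:w} and Gronwall's inequality give
\[
w(x)\to\me^{r(x\wedge3/2)},\qquad w'(x)\to r\me^{rx}\ind_{(0,3/2)}(x),\qquad\text{and}\quad qw'(x)\to\me^{3r/2}\ \text{ on }J,
\]
uniformly on bounded sets. Differentiating~\eqref{eq:w} on $J\setminus\{1,2,3\}$, we obtain, in the same sense,
\begin{multline}\label{eq:w2}
cw''(x)=(\lambda+q)w'(x)-n(x)-\int_0^xn(x-y)w'(y)\diff y\\
\longrightarrow\ \me^{3r/2}-n(x)-\int_0^{3/2}n(x-y)r\me^{ry}\diff y .
\end{multline}

First take $r=0$, so that $w=cW$. The limit in~\eqref{eq:w2} is $1-n(x)$. For large $q$, $W'$ is therefore decreasing on $(0,1)$ and increasing on $(1,5)$. If $x\geq4$ and $W'$ is non-decreasing on $[1,x]$, then the identity in~\eqref{eq:w2} gives $cW''(x)\geq qW'(x)>0$. As $W''$ is continuous on $(3,\infty)$, it follows that $W'$ increases on all of $(1,\infty)$. So $W'$ is quasi-convex.

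Next choose $r$ such that $t=\me^{r/2}=19/10$. By~\eqref{eq:w2},
\[
cw''(2\pm)\to t^3-n(2\pm)-2(t^3-t^2)=0.361-n(2\pm).
\]
Since $n(2-)=0$ and $n(2+)=1/2$, the function $w'$ has a strict local maximum at $2$ for large $q$.

Now $h=w(\cdot+3/2)$ belongs to $\cK$, with $k=0$ and
\[
\mu(\diff y)=c\,\delta_{-3/2}(\diff y)+rc\,h(y)\ind_{(-3/2,0)}(y)\diff y,
\]
and $h'$ is not quasi-convex. Each $\omega^h_{a,\theta}$ is non-increasing. Indeed, for $x+a\geq-3/2$ it is an average of $rc\ind_{(-\infty,0)}$ over $(x+a,\infty)$, as in Lemma~\ref{lem:average}, and for $x+a<-3/2$ it is a larger constant. By Proposition~\ref{prop:sweep}(b), no barrier strategy is optimal for at least one of these bankruptcy rate functions. They are constant near $-\infty$ and piecewise continuously differentiable, so they belong to the class considered in \cite{MR}.

\subsection{A necessary condition on the L\'evy measure}

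The same scaling gives a partial converse to the log-convexity condition.

\begin{corollary}
Fix $\lambda$ and $f$. Suppose that, for all $c>0$ and $q>0$, a barrier strategy is optimal for every $\omega=p\ind_{(-\infty,-a)}$ with $p,a>0$. Then $x\mapsto\nu(x,\infty)$ is convex. Equivalently, $f$ has a non-increasing version.
\end{corollary}

\begin{proof}
Let $\eta>0$, $c=q^2/\eta$ and $w=cW$. As in Section~\ref{sec:third-example}, when $q\to\infty$ we have $w\to1$ and $qw'\to\eta$ uniformly on bounded subsets of $[0,\infty)$. By~\eqref{eq:W-CL},
\[
cw'(x)-q=q(w(x)-1)+\lambda w(x)-\lambda\int_0^xw(x-z)f(z)\diff z\ \longrightarrow\ \eta x+\nu(x,\infty).
\]
By Theorem~\ref{thm:logconcave}, the left-hand side is quasi-convex, and hence so is the limit. For $\eta\leq0$, the function $\eta x+\nu(x,\infty)$ is monotone, so it is quasi-convex for every real $\eta$. Given $0<x_1<x_2$, choose $\eta$ so that it takes the same value at $x_1$ and $x_2$. Quasi-convexity then says that the tail lies below its chord on $[x_1,x_2]$.
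\end{proof}

\begin{thebibliography}{99}

\bibitem{AGS} H.~Albrecher, H.~U. Gerber and E.~S.~W. Shiu, \emph{The optimal dividend barrier in the Gamma--Omega model}, Eur. Actuar. J. \textbf{1} (2011), 43--55.

\bibitem{APP07} F.~Avram, Z.~Palmowski and M.~R. Pistorius, \emph{On the optimal dividend problem for a spectrally negative L\'evy process}, Ann. Appl. Probab. \textbf{17} (2007), 156--180.

\bibitem{APP15} F.~Avram, Z.~Palmowski and M.~R. Pistorius, \emph{On Gerber--Shiu functions and optimal dividend distribution for a L\'evy risk process in the presence of a penalty function}, Ann. Appl. Probab. \textbf{25} (2015), 1868--1935.

\bibitem{AM} P.~Azcue and N.~Muler, \emph{Optimal reinsurance and dividend distribution policies in the Cram\'er--Lundberg model}, Math. Finance \textbf{15} (2005), 261--308.

\bibitem{BER} A.~Bodnariu, N.~Engler and N.~Rodosthenous, \emph{Outrunning the Omega clock: a singular control problem for dividend optimisation with ruin and time-in-distress default}, arXiv:2601.21705.

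\bibitem{Ibragimov} I.~A. Ibragimov, \emph{On the composition of unimodal distributions}, Theory Probab. Appl. \textbf{1} (1956), 255--260.

\bibitem{Karlin} S.~Karlin, \emph{Total Positivity, Vol.~I}, Stanford University Press, 1968.

\bibitem{KKR} A.~Kuznetsov, A.~E. Kyprianou and V.~Rivero, \emph{The theory of scale functions for spectrally negative L\'evy processes}, in: L\'evy Matters II, Lecture Notes in Math. 2061, Springer, 2012, 97--186.

\bibitem{K14} A.~E. Kyprianou, \emph{Fluctuations of L\'evy Processes with Applications}, 2nd ed., Springer, 2014.

\bibitem{KRS} A.~E. Kyprianou, V.~Rivero and R.~Song, \emph{Convexity and smoothness of scale functions and de Finetti's control problem}, J. Theoret. Probab. \textbf{23} (2010), 547--564.

\bibitem{LP} B.~Li and Z.~Palmowski, \emph{Fluctuations of Omega-killed spectrally negative L\'evy processes}, Stochastic Process. Appl. \textbf{128} (2018), 3273--3299.

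\bibitem{L08} R.~L. Loeffen, \emph{On optimality of the barrier strategy in de Finetti's dividend problem for spectrally negative L\'evy processes}, Ann. Appl. Probab. \textbf{18} (2008), 1669--1680.

\bibitem{LR} R.~L. Loeffen and J.-F. Renaud, \emph{De Finetti's optimal dividends problem with an affine penalty function at ruin}, Insurance Math. Econom. \textbf{46} (2010), 98--108.

\bibitem{M25} D.~Mata, \emph{Impulse control in a spectrally negative L\'evy model with a level-dependent intensity of bankruptcy}, arXiv:2508.21133.

\bibitem{MR} D.~Mata and J.-F. Renaud, \emph{Optimality of a barrier strategy in a spectrally negative L\'evy model with a level-dependent intensity of bankruptcy}, arXiv:2409.13849.

\bibitem{Miao} L.~Miao, \emph{When are dividend barriers optimal? A distributional characterization in renewal risk models}, arXiv:2611.00827.

\bibitem{Prekopa} A.~Pr\'ekopa, \emph{On logarithmic concave measures and functions}, Acta Sci. Math. (Szeged) \textbf{34} (1973), 335--343.

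\bibitem{QS} J.~K.-H. Quah and B.~Strulovici, \emph{Aggregating the single crossing property}, Econometrica \textbf{80} (2012), 2333--2348.

\bibitem{R19} J.-F. Renaud, \emph{De Finetti's control problem with Parisian ruin for spectrally negative L\'evy processes}, Risks \textbf{7} (2019), no.~3, 73.

\bibitem{V19} M.~Vidmar, \emph{First passage upwards for state-dependent-killed spectrally negative L\'evy processes}, J. Appl. Probab. \textbf{56} (2019), 472--495.

\bibitem{XLXP} R.~Xu, B.~Li, X.~Xu and Z.~Palmowski, \emph{Optimal dividends and voluntary liquidation under Omega-type regulatory termination}, arXiv:2611.11196.

\end{thebibliography}

\end{document}
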